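# The Price of Keeping Monotonicity in Differentially Private Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Every voting rule on $m$ alternatives has an $\epsilon$-differentially private version that finds the winner once the margin of victory reaches $O(\log m/\epsilon)$. We show that the required margin can become factorial in $m$ if the private version must remain monotone. For $m\ge14$, $\epsilon\le1$ and $n$ at least a constant times $1/\epsilon$, we construct an anonymous, neutral and monotone refinement of Copeland's rule with the following property. Every monotone private rule misses its winner, with probability above a small absolute constant, at some $n$-voter profile of margin $\Omega(\min\{n,(m-5)!/\epsilon\})$. Padding the election with random ballots keeps every anonymous monotone rule monotone at margin $O(m!\log m/\epsilon)$, so for large electorates padding is worst-case optimal up to a factor polynomial in $m$. For large electorates we also prove worst-case bounds of $\Omega(m!/\epsilon)$ for keeping positive involvement, and of $\Omega(m/\epsilon)$ for keeping a pairwise rule monotone when $m$ is large and $\epsilon\le1/8$. The hard rules are constructed for the purpose.

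## 1 Introduction

A society chooses its voting rule for the axioms that the rule satisfies. One of the most basic is *monotonicity*: moving an alternative up on a ballot should never harm it. If the announced winner must also satisfy *differential privacy (DP)*, the rule has to be randomized, and one would like its axioms to survive.

Li, Liu, Xia, Cao and Wang [8] pursued this goal for the Condorcet method. Their rules perturb the pairwise comparisons and start again until a Condorcet winner appears. They evaluate these rules against monotonicity, lexi-participation and other axioms. Their work suggests a general question.

> *Given a voting rule that satisfies an axiom, how decisive must an election be before a private rule with the same axiom can reproduce its winner?*

With no axiom to keep, a margin of $O(\log m/\epsilon)$ ballots suffices for every rule [5]. At that margin one can even design a single noisy round in which all winning probabilities are monotone, provided that the round may end without a winner (Proposition 1). It remains only to distribute the leftover probability. We show that this last step can cost nearly as much as privately publishing the counts of all $m!$ rankings.

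**Our contributions.** Our main result is Theorem 2. There is a way to break ties in Copeland's rule that is anonymous, neutral and monotone, but whose monotone private versions all need margin $\Omega(\min\{n,(m-5)!/\epsilon\})$. The rule satisfies the Condorcet criterion and Pareto efficiency. With only $m=O(\log n/\log\log n)$ alternatives, a constant fraction of the electorate is therefore needed, although a margin of $O(\log\log n/\epsilon)$ suffices without monotonicity. The bound is information-theoretic and also holds for $(\epsilon,\delta)$-DP with $\delta\le\epsilon/6$.

The same method applies to lexi-participation (Theorem 3) and to rules that depend only on majority margins (Theorem 4). Table 1 summarizes the results.

| Given rule | Axiom required of the private rule | Margin that always suffices | Margin needed for some rule |
|---|---|---|---|
| Arbitrary | None | $O(\log m/\epsilon)$ [5] | $\Omega(\log m/\epsilon)$ [5] |
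| Anonymous, monotone | Monotonicity | $O(m!\log m/\epsilon)$ | $\Omega(\min\{n,(m-5)!/\epsilon\})$ |
| Anonymous, positive involvement | Lexi-participation | $O(m!\log m/\epsilon)$ | $\Omega(m!/\epsilon)$ |
| Pairwise, monotone | Monotonicity | $O(m!\log m/\epsilon)$ | $\Omega(m/\epsilon)$ |

*Table 1: Margins for failure probability $10^{-5}$, large $m$ and $\epsilon\le1/8$. The second lower bound assumes that $n$ is at least a constant times $1/\epsilon$. The last two use very large electorates. Our hard rules depend on the parameters.*

**Related work and discussions.** The closest work is by Hillebrand, Manurangsi, Suppakitpaisarn and Vajanopath [5]. They measure accuracy by the margin of victory, prove the logarithmic bounds in Table 1, and find further obstacles that come from computation and from local privacy. They impose no axiom on the private rule. Li et al. [9] bound tradeoffs between DP and efficiency or Condorcet axioms, which constrain one profile at a time. Our axioms compare different profiles. Birrell and Pass [1] approximate arbitrary rules by approximately strategyproof ones.

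Xiao [12] preserves exact truthfulness by perturbing the histogram of types, and Chen et al. [2] build on this approach. Theorem 1 adapts their technique. To our knowledge, it was not known that a dependence on the number of ballot types is unavoidable for keeping a voting axiom.

Our lower bounds borrow several tools. The regrouping of a nearly additive set function along a concentrator is due to Kalton and Roberts [7], and the random construction of concentrators is standard [11]. Our three-way selector is impartial in the sense of Holzman and Moulin [6]. The final contradiction is a reconstruction argument in the tradition of [3, 4]. Ballots that encode queries also appear in the local-model reductions of [5].

## 2 Preliminaries

Let $A$ be a set of $m\ge2$ alternatives. A *ballot* is a linear order on $A$, and a *profile* is a finite sequence of ballots. A *voting rule* $f$ maps profiles to the set $\Delta(A)$ of lotteries. We write $f_v(P)$ for the probability that $v$ wins at $P$.

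The *majority margin* $w_P[v,v']$ is the number of voters who prefer $v$ to $v'$ minus the number who prefer $v'$ to $v$. The signs of these margins form the *unweighted majority graph (UMG)*. The *Copeland score* of $v$ is $\sum_{v'}\operatorname{sgn}w_P[v,v']$, and its *Borda score* is $\sum_{v'}w_P[v,v']$.

**Axioms of voting.** A rule is *anonymous* if it ignores the order of the ballots, *neutral* if it commutes with renaming the alternatives, and *pairwise* if it depends only on $w_P$. A rule *refines Copeland* if it elects only alternatives of maximum Copeland score. Such a rule satisfies the Condorcet criterion and Pareto efficiency.

A *pushup* of $v$ raises $v$ in one ballot and keeps the order of the other alternatives. A rule is *monotone* if no pushup of $v$ decreases $f_v$. This is called absolute monotonicity in [8].

A rule satisfies *positive involvement* if adding a ballot that ranks $v$ first never decreases $f_v$. It satisfies *lexi-participation* if adding a ballot never makes the lottery lexicographically worse for that ballot. It satisfies *strong lexi-participation* if the lottery always becomes strictly better. Lexi-participation implies positive involvement.

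**Definition 1 (Differential privacy).** A rule $g$ is $(\epsilon,\delta)$-DP if $\Pr[g(P)\in O]\le \mathrm e^\epsilon\Pr[g(P')\in O]+\delta$ for all $O\subseteq A$ and all profiles $P,P'$ of equal size that differ in one ballot. When $\delta=0$ we write $\epsilon$-DP.

An *edit* adds, deletes or replaces one ballot.

**Definition 2 (Faithfulness).** An alternative $v$ is *$k$-safe* for $f$ at $P$ if $f_v(Q)=1$ for every $Q$ within $k$ edits of $P$. A rule $g$ is *$(k,\gamma)$-faithful* to $f$ if $g_v(P)\ge1-\gamma$ whenever $v$ is $k$-safe for $f$ at $P$.

We call $k$ the *margin*. Counting only replacements, as in [5], would make more winners safe, so our lower bounds hold under that convention too.

The lower bounds use just one consequence of privacy. Suppose that $g$ is $(\epsilon,\delta)$-DP with $\delta\le\epsilon/6$. If $P,P'$ have equal size and differ in at most $1/\epsilon$ ballots, then

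$$|g_v(P)-g_v(P')|\le 2/3. \tag{1}$$

To see this, let $\theta$ be the difference for neighboring profiles. Adding the DP inequalities for $\{v\}$ and its complement gives $1+\theta\le \mathrm e^\epsilon(1-\theta)+2\delta$. Hence $\theta\le\tanh(\epsilon/2)+\delta\le2\epsilon/3$.

## 3 Differentially Private Versions of a Voting Rule

This section gives the two general constructions against which our lower bounds are measured. Let $0<\epsilon\le1$ and $0<\gamma\le1/2$.

Let $M_v(P)$ be the least number of edits that turn $P$ into a profile $Q$ with $f_v(Q)<1$, or $\infty$ if there is no such profile. Put

$$q_v(P)=\min\Big\{1-\gamma,\ \frac{\gamma}{m}\,\mathrm e^{\epsilon M_v(P)/2}\Big\}.$$

At most one $M_v(P)$ is positive, so $\sum_vq_v(P)\le1$. A *round* elects each $v$ with probability $q_v(P)$ and otherwise elects nobody. Repeating rounds until there is a winner, as in [8], gives a variant of the generic mechanism of [5].

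**Proposition 1.** *The repeated rule is $\epsilon$-DP and $(k,\gamma)$-faithful to $f$ for $k\ge(2/\epsilon)\ln(m/\gamma)$. If $f$ is monotone, then no pushup of $v$ decreases the one-round probability $q_v$.*

*Proof.* Replacing a ballot changes each $M_v$ by at most one. It therefore changes both $q_v$ and $\sum_{v'}q_{v'}$ by a factor of at most $\mathrm e^{\epsilon/2}$, which proves privacy. A $k$-safe winner has $q_v=1-\gamma$, and normalization can only increase this probability.

Let $P'$ arise from $P$ by a pushup of $v$, and suppose that some edits turn $P'$ into $Q'$ with $f_v(Q')<1$. The same edits turn $P$ into a profile $Q$ such that $Q'$ equals $Q$ or arises from it by a pushup of $v$. Thus $f_v(Q)<1$, and $M_v(P)\le M_v(P')$. ∎

The repeated rule need not be monotone, because a pushup of $v$ may increase another alternative's weight. Padding avoids this problem at a much larger margin.

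**Theorem 1.** *Every anonymous rule $f$ has an $\epsilon$-DP, $(k,\gamma)$-faithful version $g$ with $k=O(m!\log(m/\gamma)/\epsilon)$. If $f$ is monotone, so is $g$. If $f$ satisfies positive involvement, then $g$ satisfies strong lexi-participation.*

*Proof.* Let $B=\lceil(4/\epsilon)\ln(4m/\gamma)\rceil$. Independently for each ranking, add $\xi\in\{0,\dots,2B\}$ copies of it to the profile, where $\Pr[\xi=j]\propto \mathrm e^{-\epsilon|j-B|/4}$. Let $\tilde f$ apply $f$ to the padded profile.

Let $s$ elect $v$ with probability proportional to $2-\mathrm e^{-\epsilon N_v/8}$, where $N_v$ counts the ballots that rank $v$ first. Set $g=(1-\gamma)\tilde f+\gamma s$. This rule is $(2Bm!,\gamma)$-faithful.

For neighboring profiles, the laws of the padded histograms have ratio at most $\mathrm e^{\epsilon/2}$ on their common support. The normalizing constant of $\xi$ is at least $2/\epsilon$. So the mass outside the common support is at most

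$$2\Pr[\xi=0]\le\epsilon\,\mathrm e^{-\epsilon B/4}\le\epsilon\gamma/(4m).$$

The rule $s$ is $(\epsilon/4)$-DP, and $g_v\ge\gamma s_v\ge\gamma/(2m)$. Therefore

$$g_v(P)\le(\mathrm e^{\epsilon/2}+\epsilon/2)\,g_v(P')\le \mathrm e^\epsilon g_v(P').$$

The padding is independent of the profile, so $\tilde f$ inherits monotonicity and positive involvement from $f$. The rule $s$ is monotone, and adding a ballot strictly increases the probability that $s$ gives to that ballot's first choice. Both remaining claims follow. ∎

## 4 Monotonicity-Privacy Tradeoff

From now on, fix $\gamma_0=10^{-5}$ and $\eta=5\gamma_0=1/20000$.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $m\ge14$, $0<\epsilon\le1$ and $n\ge C_0/\epsilon$. There is an anonymous, neutral and monotone rule $f$ that refines Copeland such that, for $\delta\le\epsilon/6$, no monotone $(\epsilon,\delta)$-DP rule on $n$-voter profiles is $(k,\gamma_0)$-faithful to $f$ with*

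$$k\le c_0\min\{n,\ (m-5)!/\epsilon\}.$$

The private rule is not assumed to be anonymous or neutral.

In the proof, some voters hold a secret string $x$, and the others describe a question about it. Monotonicity forces the winning probabilities for different questions to behave like a single probability measure concentrated near $x$. Such a measure predicts the bits of $x$ too well to be private. We first prove this for an abstract selector and then realize the selector with ballots.

### 4.1 A cyclic selector

Let $d\ge6000$ be a multiple of $10$, and let $X=\{0,1\}^d$. Write $B(x)$ for the Hamming ball of radius $d/3000$ around $x$. Fix five *contenders* $K=\{a,b,c,z,u\}\subseteq A$, and put $D=A\setminus K$.

For a triple $Y=(Y_a,Y_b,Y_c)$ of subsets of $X$, define

$$\varphi(x,Y)=\begin{cases}a&\text{if }x\in Y_b\setminus Y_c,\\ b&\text{if }x\in Y_c\setminus Y_a,\\ c&\text{if }x\in Y_a\setminus Y_b,\\ z&\text{otherwise.}\end{cases}$$

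The cases are disjoint. Whether $v\in\{a,b,c\}$ is selected does not depend on $Y_v$. Call $Y$ *complete* if $\varphi(x,Y)\ne z$ for all $x\in X$.

**Lemma 1.** *There is a family $\mathcal F$ of at most $4^d$ subsets of $X$ for which no map $G:X\times\mathcal F^3\to\Delta(A)$ has all of the following properties, where $v$ ranges over $\{a,b,c\}$.*

- **(G1)** *If $Y,Y'$ differ only in $Y_v$, then $|G_v(x,Y)-G_v(x,Y')|\le\eta$.*
- **(G2)** *If $Y$ is complete, then $G_a(x,Y)+G_b(x,Y)+G_c(x,Y)\ge1-\eta$.*
- **(G3)** *If $\varphi(\cdot,Y)=v$ throughout $B(x)$, then $G_v(x,Y)\ge1-\eta$.*
- **(G4)** *If $x,x'$ differ in one bit, then $|G_v(x,Y)-G_v(x',Y)|\le2/3$.*

*Proof.* **Step 1: the family.** Take $d$ left vertices and $d/10$ right vertices. Join each left vertex to three independent uniformly random right vertices, and discard repeated edges. Consider the event that, for some $1\le s\le d/3000$, some $s$ left vertices have fewer than $s$ neighbors. Its probability is at most

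$$\sum_{s}\binom ds\binom{d/10}{s}\Big(\frac{10s}{d}\Big)^{3s}\le\sum_s\Big(\frac{100\,\mathrm e^2s}{d}\Big)^s\le\sum_{s\ge1}4^{-s}<1.$$

Fix a graph for which the event does not occur. By Hall's theorem, every set of at most $d/3000$ left vertices can be matched into the right side.

Identify the left vertices with the coordinates of $X$. For each $x\in X$ and $x'\in B(x)$, fix a matching whose left endpoints are exactly $\{i:x'_i\ne x_i\}$. For an edge $ij$, let $S^x_{ij}$ be the set of $x'\in B(x)$ whose matching uses $ij$. Put

$$E_i^x=\{x'\in X:x'_i\ne x_i\}.$$

These sets have two properties.

1. For each left vertex $i$, the set $E^x_i$ is the disjoint union of $E_i^x\setminus B(x)$ and the at most three sets $S^x_{ij}$.
2. For each right vertex $j$, the sets $S^x_{ij}$ are pairwise disjoint.

Let $\mathcal F$ contain $\emptyset$ and $X$. For every $x$, add the pieces in these two properties, their successive unions at each vertex in a fixed order, and the complements of all these sets. Then $|\mathcal F|\le20d\,2^d+2\le4^d$.

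**Step 2: near additivity.** Suppose that $G$ exists. Fix $x$ and omit it from the notation. For $S\in\mathcal F$, define

$$\alpha(S)=1-G_c(X,S,\emptyset),\qquad \beta(S)=1-G_a(\emptyset,X,S),\qquad \kappa(S)=1-G_b(S,\emptyset,X).$$

These numbers lie in $[0,1]$. The triple $(X,S,\emptyset)$ selects $a$ on $S$ and $c$ elsewhere. Hence (G3) gives

$$\alpha(X)\ge1-\eta,\qquad \alpha(S)\le\eta\ \text{ if }S\cap B(x)=\emptyset. \tag{2}$$

Let $S,T,W\in\mathcal F$ partition $X$, with empty parts allowed. The triple $(W,S,T)$ selects $a$ on $S$, $b$ on $T$ and $c$ on $W$. We claim that

$$|G_a(W,S,T)-\alpha(S)|\le5\eta.$$

The triple $(X,\emptyset,T)$ selects $c$ everywhere, so (G3) and (G1) give $G_b(X,S,T)\le2\eta$. The triple $(X,S,T)$ is complete, so (G2) gives

$$0\le1-G_a(X,S,T)-G_c(X,S,T)\le3\eta.$$

By (G1), $G_a(X,S,T)$ is within $\eta$ of $G_a(W,S,T)$, and $G_c(X,S,T)$ is within $\eta$ of $G_c(X,S,\emptyset)$. This proves the claim.

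By cyclic symmetry, $G_b(W,S,T)$ is within $5\eta$ of $\beta(T)$, and $G_c(W,S,T)$ is within $5\eta$ of $\kappa(W)$. Together with (G2), this yields

$$|\alpha(S)+\beta(T)+\kappa(W)-1|\le16\eta. \tag{3}$$

Now let $S,T$ be disjoint with $S,T,S\cup T\in\mathcal F$, and let $W=X\setminus(S\cup T)$. Add the expressions in (3) for the partitions $(S,T,W)$ and $(T,\emptyset,X\setminus T)$. Subtract those for $(S\cup T,\emptyset,W)$ and $(\emptyset,T,X\setminus T)$. All terms in $\beta$ and $\kappa$ cancel. Since $0\le\alpha(\emptyset)\le\eta$, we obtain

$$|\alpha(S\cup T)-\alpha(S)-\alpha(T)|\le65\eta. \tag{4}$$

**Step 3: regrouping.** We now write $\alpha_x$ for $\alpha$. Splitting at each left vertex and using (2) and (4) gives

$$\sum_i\alpha_x(E^x_i)\le196\eta d+\sum_{ij}\alpha_x(S^x_{ij}).$$

Merging at a right vertex $j$ gives $\sum_i\alpha_x(S^x_{ij})\le1+65\eta\deg(j)$. There are at most $3d$ edges, so for every $x$,

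$$\frac1d\sum_i\alpha_x(E_i^x)\le\frac1{10}+391\eta<\frac18. \tag{5}$$

**Step 4: the contradiction.** Let $x'$ be $x$ with bit $i$ flipped. Then $E^{x'}_i=X\setminus E^x_i$. By (G4), (4) and (2),

$$\alpha_x(E_i^x)+\alpha_{x'}(E_i^{x'})\ \ge\ \alpha_x(E_i^x)+\alpha_x(X\setminus E_i^x)-\frac23\ \ge\ \frac13-66\eta\ >\ \frac14.$$

By (5), the average of the left side over $x$ and $i$ is below $1/4$. ∎

Property (G2) needs attention, because a private rule could give its leftover probability to an alternative outside $\{a,b,c\}$. We prevent this with two switches $\sigma,\sigma'\in\{0,1\}$. Define

$$F(x,Y,\sigma,\sigma')=\begin{cases}\varphi(x,Y)&\text{if }\sigma=0,\ \sigma'=0,\\ a&\text{if }\sigma=0,\ \sigma'=1,\\ z&\text{if }\sigma=1,\ \varphi(x,Y)=z,\\ u&\text{if }\sigma=1,\ \varphi(x,Y)\ne z.\end{cases}$$

Inspection of the cases gives the following property.

> **(★)** If $F$ selects $v\in\{a,b,c\}$, changing $Y_v$ keeps $v$ selected. If it selects $z$, increasing $\sigma$ keeps $z$ selected. If it selects $u$, changing $\sigma'$ keeps $u$ selected.

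### 4.2 Breaking ties in Copeland's rule

Write $D=\{o_1,\dots,o_\ell\}$, where $\ell=m-5\ge9$. Define a tournament $\mathcal T$ as follows.

- Each of $a,b,c,z,u$ beats the next two in this cyclic order.
- $o_i$ beats $o_j$ whenever $i<j$.
- Contenders beat members of $D$, except that $o_1$ beats $a$, and $o_\ell$ beats $b,c,z,u$.

Each contender has $\ell+1$ wins, and each member of $D$ has at most $\ell$. Thus $K$ is the set of Copeland winners.

The tournament has no nontrivial automorphism. Indeed, an automorphism preserves the transitive set $D$, so it fixes $D$ pointwise. It then fixes $a$. Finally it fixes the two contenders that $a$ beats and the two that beat $a$, since each pair is ordered by an arc.

The ballot $a\succ b\succ c\succ z\succ u\succ o_1\succ\dots\succ o_\ell$ disagrees with $\mathcal T$ on eight arcs. Following McGarvey [10], the two ballots $(v,v',\text{rest})$ and $(\text{reversed rest},v,v')$ add $2$ to $w[v,v']$ and cancel on all other pairs. Correcting the eight arcs in this way gives a profile $P_{\mathcal T}$ of 17 ballots, with UMG $\mathcal T$ and all margins $\pm1$.

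**Lemma 2.** *Let $h$ be a deterministic, anonymous and monotone rule with values in $K$. There is an anonymous, neutral and monotone rule $f$ that refines Copeland and equals $h$ on profiles with UMG $\mathcal T$. If $h$ is pairwise, so is $f$.*

*Proof.* If the UMG is isomorphic to $\mathcal T$, rename the alternatives by the unique isomorphism, apply $h$, and undo the renaming. Otherwise, take the Copeland winners and choose uniformly among those of highest Borda score. Only monotonicity needs proof.

Suppose that $f_v(P)>0$, so $v$ is a Copeland winner, and push $v$ up. If the UMG changes, $v$ becomes the unique Copeland winner. The new UMG is then not isomorphic to $\mathcal T$, and $v$ wins surely. If the UMG is unchanged and isomorphic to $\mathcal T$, then $v$ still wins because $h$ is monotone. In the remaining case, the Borda score of $v$ rises and no other score does, so $v$ wins surely. ∎

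### 4.3 Proof of Theorem 2

Let $L=\lfloor1/\epsilon\rfloor$. Let $d$ be the largest multiple of $10$ with

$$d\le\min\{\ell!/10,\ \eta n/(280L)\},$$

and put $k=\lfloor dL/24000\rfloor$. If $C_0$ is large enough, then $d\ge6000$ and $dL=\Omega(\min\{n,\ell!/\epsilon\})$. Faithfulness at a smaller margin implies faithfulness at a larger one, so it suffices to exclude this $k$.

Take $\mathcal F$ from Lemma 1. A ball of radius $d/100$ in $\{0,1\}^{3d}$ has fewer than $2^d$ points. Greedy selection therefore gives a code $\operatorname{Enc}:\mathcal F\to\{0,1\}^{3d}$ with pairwise distances above $d/100$.

Call an order of $D$ *even* or *odd* according to its parity relative to $o_1,\dots,o_\ell$. Choose two even orders $\mu,\nu$ with different first elements. Choose further distinct even orders $\tau_1,\dots,\tau_d,\tau'_1,\dots,\tau'_{3d}$, none of which is the restriction of a ballot of $P_{\mathcal T}$. This is possible because $4d+19\le\ell!/2$.

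A ballot *of type $\tau$* ranks $D$ consecutively in the order $\tau$. Each contender is below all of $D$ unless it is *raised*, in which case it is above all of $D$. Contenders on the same side of $D$ follow a fixed order. Raising a contender is thus a pushup.

**Test profiles.** Let $x\in X$, $Y\in\mathcal F^3$ and $t=(t_a,t_b,t_c)\in\{0,\dots,1/\eta-1\}^3$, and let $\pi$ be an order of $D$. The profile $P(x,Y,t,\pi)$ has four groups of voters.

1. *Data.* For each $i\le d$ there are $L$ ballots, of type $\tau_i$ if $x_i=1$ and of type $\mu$ otherwise.
2. *Question.* For each $j\le3d$ there are $2L/\eta$ ballots of type $\tau'_j$. Each $v\in\{a,b,c\}$ is raised in the first $(2t_v+\operatorname{Enc}(Y_v)_j)L$ of them.
3. *Spare.* There are three batches of $2k+1$ ballots, of types $\pi$, $\mu$ and $\nu$.
4. *Frame.* The remaining voters form as many copies of $P_{\mathcal T}$ as possible, followed by at most 16 copies of its first ballot.

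The first three groups have at most $7dL/\eta\le n/40$ ballots, so the frame contains at least $n/18$ copies of $P_{\mathcal T}$. Also $2k\le n/120$, and $n/18>n/40+16+n/120$. Hence the UMG remains $\mathcal T$ after arbitrary replacements in the first three groups followed by any $k$ edits. This covers every profile at which we evaluate $f$ below.

**The rule.** From an arbitrary profile $Q$ we read the following values, breaking ties in a fixed way.

- Set $x_i(Q)=1$ if more than $L/2$ ballots restrict to $\tau_i$ on $D$, and $x_i(Q)=0$ otherwise.
- For $v\in\{a,b,c\}$ and each $j$, count the ballots that restrict to $\tau'_j$ and rank $v$ above all of $D$. Divide by $L$, round to the nearest integer, and reduce modulo 2. Let $Y_v(Q)\in\mathcal F$ have the codeword nearest to the resulting string.
- Set $\sigma(Q)=1$ exactly when the number of ballots that rank $z$ above all of $D$ exceeds its value in the frame by more than $k$.
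- Set $\sigma'(Q)=1$ exactly when at least one of two counts exceeds its value in the frame by more than $k$. The first counts ballots that rank $u$ above all of $D$. The second counts ballots whose restriction to $D$ is odd.

Let $h(Q)=F(x(Q),Y(Q),\sigma(Q),\sigma'(Q))$. A pushup of $v\in\{a,b,c\}$ can change only $Y_v$. A pushup of $z$ can only increase $\sigma$, and a pushup of $u$ can change only $\sigma'$. By (★), $h$ is monotone. Let $f$ be the rule given by Lemma 2.

Suppose that $\pi$ is even and that $Q$ is within $k$ edits of $P(x,Y,t,\pi)$. An edit changes the counts behind any one string by at most 2 in total. Spoiling a bit requires a change of at least $L/2$. So the edits spoil at most $4k/L\le d/6000$ bits of each string. The spare batch of type $\pi$ can spoil one further bit of $x$, and it does not affect the other strings. Consequently,

$$x(Q)\in B(x),\qquad Y(Q)=Y,\qquad\sigma(Q)=\sigma'(Q)=0. \tag{6}$$

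**The contradiction.** Suppose that $g$ is monotone, $(\epsilon,\delta)$-DP and $(k,\gamma_0)$-faithful to $f$. Let $G(x,Y)$ be the average of $g(P(x,Y,t,\pi))$ over all $t$ and all even $\pi$. We verify the four properties in Lemma 1.

Property (G3) follows from (6) and faithfulness. Property (G4) follows from (1), because flipping a bit of $x$ replaces $L$ ballots.

For (G1), let $Y,Y'$ differ only in $Y_v$. Passing from $(Y,t_v)$ to $(Y',t_v+1)$ only raises $v$ in more ballots, since

$$2t_v+\operatorname{Enc}(Y_v)_j\le2(t_v+1)+\operatorname{Enc}(Y'_v)_j\quad\text{for all }j.$$

So $g_v$ does not decrease. This comparison is available for all but the last of the $1/\eta$ values of $t_v$. Averaging gives $G_v(x,Y)\le G_v(x,Y')+\eta$. Exchanging $Y$ and $Y'$ gives the other inequality.

For (G2), let $Y$ be complete and let $\pi$ be even. We bound the probability of the alternatives outside $\{a,b,c\}$ in four parts.

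- Raise $z$ in the spare batch of type $\mu$. Within $k$ further edits, $\sigma=1$ and $Y$ is read correctly, so $u$ is $k$-safe. Thus $g_z\le\gamma_0$ after these pushups. By monotonicity, the same bound holds at the test profile.
- Raise $u$ in that batch instead. Within $k$ further edits, $\sigma=0$ and $\sigma'=1$, so $a$ is $k$-safe. Hence $g_u\le\gamma_0$ at the test profile.
- Let $v$ be the first element of $\pi$. It is not first in at least one of $\mu,\nu$. Swap it with its predecessor in that spare batch. This creates $2k+1$ odd ballots and makes $a$ $k$-safe. Hence $g_v\le\gamma_0$ at the test profile.
- For any other $v\in D$, let $\pi^v$ be the odd order obtained by swapping $v$ with its predecessor in $\pi$. For fixed $v$, the map $\pi\mapsto\pi^v$ is injective. At every test profile with an odd last argument, $a$ is $k$-safe. Monotonicity therefore gives

$$\mathbb E_{\pi\text{ even}}\sum_{v\in D\text{ not first in }\pi}g_v(P(x,Y,t,\pi))\ \le\ \mathbb E_{\pi\text{ odd}}\sum_{v\in D}g_v(P(x,Y,t,\pi))\ \le\ \gamma_0.$$

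The total is at most $4\gamma_0\le\eta$, which proves (G2). This contradicts Lemma 1. ∎

## 5 Participation and Pairwise Rules

When the size of the electorate is unrestricted, one counter per alternative can describe the question. We state this form of the obstruction and apply it twice.

Assume $m\ge6$, and enumerate the family of Lemma 1 as $S_0,\dots,S_{J-1}$. For $r\in\mathbb Z^A$, define $H(x,r)=F(x,Y,\sigma,\sigma')$, where

$$Y_v=S_{r_v\bmod J}\ \ (v\in\{a,b,c\}),\qquad \sigma=\mathbf 1[r_z\ge1],\qquad \sigma'=\sum_{v\in D\cup\{u\}}r_v\bmod2.$$

By (★), increasing the winner's counter keeps it the winner. Put $R=2mJ/\eta$, which is even and divisible by $J$.

**Lemma 3.** *No map $p:X\times\{0,\dots,R-1\}^A\to\Delta(A)$ has the following three properties for all $v\in A$.*

1. *$p_v(x,r)$ is nondecreasing in $r_v$.*
2. *$p_v(x,r)\ge1-\gamma_0$ if $H(\cdot,r)=v$ throughout $B(x)$.*
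3. *Flipping one bit of $x$ changes $p_v(x,r)$ by at most $2/3$.*

*Proof.* Let $G(x,Y)$ be the average of $p(x,r)$ over the vectors $r$ that encode $Y$ and have $\sigma=\sigma'=0$. Properties (G3) and (G4) are immediate.

For (G1), let $Y_v=S_j$ and $Y'_v=S_{j'}$. Compare $r_v=Jt+j$ with the larger value $J(t+1)+j'$. Only the last value of $t$ has no partner, so the error is at most $J/R\le\eta$.

For (G2), let $Y$ be complete. Increasing $r_z$ from 0 to 1 makes $u$ win for every $x$, so $G_z\le\gamma_0$. For $v\in D\cup\{u\}$, increasing $r_v$ by one maps the vectors with $\sigma'=0$ injectively to the equally many vectors with $\sigma'=1$. This map is undefined only on the fraction $1/R$ of vectors with $r_v=R-1$. When $\sigma=0$ and $\sigma'=1$, the alternative $a$ wins for every $x$. Hence

$$\sum_{v\in D\cup\{u\}}G_v\le\gamma_0+m/R.$$

The total is at most $2\gamma_0+\eta/2\le\eta$. This contradicts Lemma 1. ∎

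The first application matches Theorem 1 up to a factor $O(\log m)$.

**Theorem 3.** *There is an absolute constant $c_1>0$ with the following property. Let $m\ge8$ and $0<\epsilon\le1$. There is a deterministic anonymous rule $f$ with positive involvement such that, for $\delta\le\epsilon/6$ and $k\le c_1m!/\epsilon$, no $(\epsilon,\delta)$-DP rule with positive involvement is $(k,\gamma_0)$-faithful to $f$ on profiles of all sizes. In particular, no such private and faithful rule satisfies lexi-participation.*

*Proof.* For each $v\in A$, reserve one ballot that ranks $v$ first. Let $d$ be the largest multiple of $10$ not exceeding $(m-5)\big((m-1)!/2-1\big)$. Then $d\ge6000$ and $d=\Omega(m!)$. Choose $d$ disjoint pairs $(\tau_i^0,\tau_i^1)$ of unreserved ballots, where both ballots in a pair have the same first choice, and that choice is in $D$. Put $L=\lfloor1/\epsilon\rfloor$ and $k=\lfloor dL/6000\rfloor$.

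For a profile $Q$, set $x_i(Q)=1$ exactly when $\tau_i^1$ occurs more often than $\tau_i^0$. Let $N_v(Q)$ count the ballots that rank $v$ first, and let $r_v(Q)$ be the integer nearest to $(N_v(Q)-dL)/(2k+1)$. Define $f(Q)=H(x(Q),r(Q))$.

The winner is always a contender. Adding a ballot that ranks it first can only increase its counter and changes no other input of $H$. So $f$ satisfies positive involvement.

Let $P(x,r)$ contain $L$ copies of $\tau_i^{x_i}$ for each $i$, together with enough reserved ballots to make $N_v=dL+(2k+1)r_v$ for every $v$. Within $k$ edits, $r$ is read exactly, and at most $2k/L\le d/3000$ bits of $x$ are misread.

If a rule $g$ as in the statement existed, then $p(x,r)=g(P(x,r))$ would have the three properties of Lemma 3. They follow from positive involvement, faithfulness and (1), respectively. ∎

Many Condorcet methods use only the majority margins. Even within this class, keeping monotonicity can raise the dependence on $m$ from logarithmic to at least linear.

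**Theorem 4.** *There is an absolute constant $c_2>0$ with the following property. Let $m\ge261$ and $0<\epsilon\le1/8$. There is a pairwise, neutral and monotone rule $f$ that refines Copeland such that, for $\delta\le\epsilon/6$ and $k\le c_2m/\epsilon$, no monotone $(\epsilon,\delta)$-DP rule is $(k,\gamma_0)$-faithful to $f$ on profiles of all sizes.*

*Proof.* Let $s\ge128$ be the largest power of two with $2s\le m-5$. Choose disjoint sets $I,I'\subseteq D$ of size $s$. Let $d$ be the largest multiple of $10$ not exceeding $s^2$. Put $L=\lfloor1/(8\epsilon)\rfloor$ and $k=\lfloor L\sqrt{d/3000}\rfloor$, and note that $L\sqrt d=\Omega(m/\epsilon)$.

Outer products of the rows of a Hadamard matrix give mutually orthogonal rank-one sign matrices $Z_1,\dots,Z_d$ on $I\times I'$. Each has squared Frobenius norm $s^2$.

For disjoint ordered sets $S,T$, consider the two ballots

$$(S,\ T,\ \text{rest})\qquad\text{and}\qquad(\text{reversed rest},\ \text{reversed }S,\ \text{reversed }T).$$

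They give margin 2 from $S$ to $T$ and cancel on all other pairs. A rank-one sign matrix consists of four constant blocks, some possibly empty. So eight ballots realize either of $\pm2Z_i$ on $I\times I'$ and cancel on all other pairs.

Give each $v\in A$ a *partner* $\bar v\in D$. On $I$ and on $I'$, the partner is the successor in a cycle through that set. Every other alternative has one fixed member of $I$ as its partner. The pairs $\{v,\bar v\}$ are distinct, and none joins $I$ to $I'$.

The test profile $P(x,r)$ has three groups.

1. For each $i$, take $8L$ ballots that realize $2L(2x_i-1)Z_i$.
2. For each $v$, take $(2k+1)R$ copies of a ballot with $v$ directly below $\bar v$, and equally many copies of its reverse. Swap $v$ above $\bar v$ in the first $(2k+1)r_v$ copies of the former. This adds $(4k+2)r_v$ to $w[v,\bar v]$ and cancels on all other pairs.
3. Take a frame of copies of $P_{\mathcal T}$, whose number exceeds the number of other ballots by more than $2k$.

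For a profile $Q$, let $w'$ be $w_Q$ minus the margins of the frame. Set $x_i(Q)=1$ exactly when $\langle w'|_{I\times I'},Z_i\rangle>0$. Let $r_v(Q)$ be the integer nearest to $w'[v,\bar v]/(4k+2)$, rounding halves up.

A pushup of a contender can only increase its own counter and changes no other input of $H$. So $h(Q)=H(x(Q),r(Q))$ is pairwise and monotone. Let $f$ be given by Lemma 2.

Within $k$ edits of $P(x,r)$, each margin changes by at most $2k$. The UMG is therefore $\mathcal T$, and $r$ is read exactly. Let $E$ be the change in the margins on $I\times I'$. Bessel's inequality gives

$$\sum_i\langle E,Z_i\rangle^2\le s^2\|E\|_F^2\le4k^2s^4.$$

Misreading bit $i$ requires $|\langle E,Z_i\rangle|\ge2Ls^2$. So at most $k^2/L^2\le d/3000$ bits are misread.

Increasing $r_v$ consists of pushups of $v$, and flipping a bit of $x$ replaces at most $8L\le1/\epsilon$ ballots. If a rule $g$ as in the statement existed, then $p(x,r)=g(P(x,r))$ would contradict Lemma 3. ∎

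## 6 Conclusion and Future Work

For large electorates and failure probability $10^{-5}$, the worst-case margin needed to privatize an anonymous monotone rule while keeping it monotone is $m!/\epsilon$, up to a factor polynomial in $m$. Assuming neutrality, Pareto efficiency and the Condorcet criterion does not remove this cost. Monotone private rules with small margins must therefore use more of the structure of the given rule than these axioms provide.

Our hard rules are artificial, and we have not optimized the constants. Whether Ranked Pairs or the Schulze method has a monotone private version with polylogarithmic margin is left open. So are the exact cost for pairwise rules and the cost when the given rule satisfies full participation.
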